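# A Complexity Separation Between Smoothing and Subgradient Methods for a Class of Nondifferentiable Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider costs that depend smoothly on $k$ maxima of $m$ smooth functions each. The maxima may enter nonlinearly and with either sign. Under Lipschitz bounds on the data, and with no convexity or constraint qualification, a randomized smoothing algorithm finds a $(\delta,\epsilon)$-stationary point in the sense of Goldstein. For $\delta$ at most of order $\epsilon/\sqrt{k\log(m/\epsilon)}$, it uses $\tilde O(\sqrt k\,\delta^{-1}\epsilon^{-4/3}+\epsilon^{-2})$ evaluations and Jacobian–vector products if the functions inside the maxima are affine, and $\tilde O(\sqrt k\,\epsilon^{-4})$ more otherwise. The count is independent of the dimension and polylogarithmic in $m$. For one maximum of at most $\epsilon^{-3}$ affine functions and $\delta=\epsilon$, this gives $\tilde O(\epsilon^{-7/3})$. We prove that, on the same problems, every randomized method using only local information about the cost needs $\Omega(\epsilon^{-3})$ evaluations in the worst case.

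**Key Words.** Nondifferentiable optimization, min–max problems, smoothing, Goldstein stationarity, complexity.

## 1. Introduction

A nondifferentiable problem can be attacked directly, through values and subgradients of the cost, or indirectly, by smoothing the terms responsible for the nondifferentiability. Papavassilopoulos (Ref. 1), following Bertsekas (Ref. 2), developed the indirect approach for

$$\text{(NP)}\quad\text{minimize } g[x,\gamma[f_1(x)],\dots,\gamma[f_k(x)]],\quad\text{subject to } h[x,\gamma[f_1(x)],\dots,\gamma[f_k(x)]]=0,$$

where $f_i:R^n\to R^m$, and $\gamma[t]=\max\{t_1,\dots,t_m\}$ is called a *kink*. His convergence results hold near a regular solution satisfying second-order sufficiency conditions. Here we ask whether an indirect method can work from any starting point, without regularity, and be provably faster than all direct methods.

Progress is measured by $(\delta,\epsilon)$-stationarity (Ref. 3): some convex combination of subgradients, taken within distance $\delta$, has norm at most $\epsilon$. For Lipschitz costs, direct methods reach such a point in $O(\delta^{-1}\epsilon^{-3})$ evaluations (Refs. 4–5). Kornowski (Ref. 6) proved this optimal for zero-respecting methods on general Lipschitz functions.

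Smoothing is known to help in convex problems (Ref. 7). For a convex function of a smooth map, it gives a stronger form of stationarity in $\tilde O(\epsilon^{-3})$ steps (Ref. 8). Without such convexity, Ref. 9 uses smoothing to remove randomness when each kink has its own free bias variable, but does not improve the rate $\delta^{-1}\epsilon^{-3}$. Ref. 10 gives complexity bounds for approximate C- and M-stationarity of complementarity formulations.

The difficulty with kinks of both signs is that smoothing creates false solutions. Take

$$\tfrac12\max\{0,2x\}-\max\{0,x\}+x/4,$$

which equals $x/4$. With multipliers $(1/4,1/2)$ and any penalty parameter $c>0$, the smoothed cost of Ref. 1 equals $cx^2/2$ near the origin. The origin is therefore a strict local minimum of the smoothed cost and a fixed point of the multiplier update, although the cost is linear.

Convolution over a ball of radius $\delta$ avoids this defect (Ref. 11). However, it costs a factor $\sqrt n$ in curvature, which efficient black-box smoothing cannot avoid (Ref. 12). Our algorithm rests on three facts about Gaussian convolution of the linearized problem.

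(i) The gradient of the convolution is, up to a small error, a convex combination of true subgradients taken within about $\sqrt{k\log m}$ standard deviations, although the noise has length about $\sqrt n$ standard deviations (Theorem 3.1).

(ii) One random sketch of the Jacobian supplies the multipliers of this gradient at all points simultaneously (Theorem 3.2).

(iii) The convex part of the Hessian has bounded trace, so few directions need to be explored (Lemma 3.2).

Several tools are borrowed. The trace bound for a Gaussian-smoothed maximum appears in Ref. 13. Theorem 3.2 combines Gaussian interpolation, as in Ref. 14, with random projection (Ref. 15). The accumulation of orthogonal subgradients is in the spirit of Wolfe (Ref. 16), and Ref. 17 exploits trace bounds by subspace search in smooth problems. The lower bound uses hidden directions (Ref. 18), soft projection (Ref. 19), and gates in the spirit of Ref. 6.

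Section 2 states the unconstrained problem, and Section 3 studies the smoothing. Section 4 gives the algorithm and its complexity. Section 5 proves the lower bound and the separation. Section 6 treats the constraints.

**Notation**

A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm. We write $t_+=\max\{0,t\}$. The vector $\xi$ is standard Gaussian in $R^n$. We take $m\ge2$ and set $W=\sqrt{2\log m}$. The symbol $\tilde O$ hides powers of logarithms of the parameters, but no function of $n$.

## 2. Problem Statement, Local Models

**2.1. Problem Statement.** Consider

$$\text{(NPU)}\quad\text{minimize }\varphi(x)=g[x,\gamma[f_1(x)],\dots,\gamma[f_k(x)]],\qquad x\in R^n.$$

The functions $g(x,z)$ and $f_{ij}(x)$ are continuously differentiable and satisfy the following assumptions, with known constants.

(A1) $\|\nabla f_{ij}\|\le1$, and $\nabla f_{ij}$ is Lipschitz with constant $\kappa_f$.

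(A2) $\|\nabla_zg\|_1\le K$, and

$$\|\nabla_xg(x,z)-\nabla_xg(\bar x,\bar z)\|+\|\nabla_zg(x,z)-\nabla_zg(\bar x,\bar z)\|_1\le\kappa_g\max\{\|x-\bar x\|,\|z-\bar z\|_\infty\}.$$

(A3) The starting point satisfies $\varphi(x^0)-\inf\varphi\le\Delta$.

Put $\kappa=\kappa_g+K\kappa_f$. With $\partial\varphi$ denoting Clarke's subdifferential (Ref. 20), let

$$\partial_\delta\varphi(x)=\operatorname{conv}\bigcup_{\|v\|\le\delta}\partial\varphi(x+v).$$

This set is compact and convex.

**Definition 2.1.** A point $x$ is $(\delta,\epsilon)$-*stationary* if $\operatorname{dist}(0,\partial_\delta\varphi(x))\le\epsilon$.

**Definition 2.2.** A *sweep* at a point is one of the following operations:

- evaluation of all $f_{ij}$, together with $g$ and $\nabla g$;
- a *forward product* $d\mapsto(\nabla f_{ij}'d)_{i,j}$;
- a *reverse product* $(\mu_{ij})\mapsto\sum\mu_{ij}\nabla f_{ij}$.

With algorithmic differentiation, a sweep costs a constant multiple of one evaluation of $\varphi$ (Ref. 21), as does one gradient evaluation in a direct method.

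**2.2. Local Models.** Fix a point $x$ and a *base point* $b$. Let $a_{ij}=\nabla f_{ij}(b)$, and let $u$ and $w=w(x)$ be the values of $\nabla_xg$ and $\nabla_zg$ corresponding to $x$. Define

$$\ell(v)=\varphi(x)+u'v+\sum_{i=1}^kw_i\Big\{\max_j\,[f_{ij}(x)+a_{ij}'v]-\gamma[f_i(x)]\Big\}.\tag{1}$$

By (A1),

$$|f_{ij}(x+v)-f_{ij}(x)-a_{ij}'v|\le\kappa_f\|v\|^2/2+\kappa_f\|x-b\|\,\|v\|.\tag{2}$$

Together with (A2), this gives

$$|\varphi(x+v)-\ell(v)|\le\kappa\|v\|^2/2+K\kappa_f\|x-b\|\,\|v\|.\tag{3}$$

The function $\ell(v)-u'v$ is $K$-Lipschitz. Choosing one maximizing index in each kink, we cover $R^n$ by at most $m^k$ convex polyhedra on which $\ell$ is affine.

## 3. Smoothing

For $s>0$, let

$$F(v)=E\,\ell(v+s\xi).$$

Differentiating the Gaussian density shows that the average, at width $s$, of a function bounded by $B$ has gradient bounded by $B/s$. Applied to the directional derivatives of $\ell(v)-u'v$, this shows that $\nabla F$ is Lipschitz with constant $K/s$.

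**Theorem 3.1.** Let $\ell$ be affine on each of $M$ convex sets covering $R^n$, and let $\ell(v)-u'v$ be $K$-Lipschitz for some $u$. Let $\varphi$ be locally Lipschitz, with $|\varphi(x+v)-\ell(v)|\le\eta$ for $\|v\|\le\delta$. If $s\le\delta/3$ and $\|v\|\le\delta/3$, then

$$\operatorname{dist}(\nabla F(v),\partial_\delta\varphi(x))\le2\eta/s+8KM^2\exp(-\delta^2/36s^2).\tag{4}$$

**Proof.** Fix a unit vector $d$, and let $\sigma=\max\{d'G: G\in\partial_\delta\varphi(x)\}$. It suffices to bound $d'\nabla F(v)-\sigma$ by the right side of (4). Put

$$q_t(z)=[\ell(z+td)-\ell(z-td)]/2t.$$

The mean value theorem for Lipschitz functions (Ref. 20), applied to $\varphi$, gives

$$q_t(z)\le\sigma+\eta/t,\qquad\text{for }\|z\|\le2\delta/3,\ 0<t\le\delta/3.\tag{5}$$

All the quotients lie within $K$ of $u'd$. Hence, for all $z$ and $t>0$,

$$q_t(z)\le q_{\delta/3}(0)+2K\le\sigma+3\eta/\delta+2K.\tag{6}$$

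Let $\xi^\perp=\xi-(d'\xi)d$. Let $\chi$ be the length of an independent standard Gaussian vector in $R^3$. A coordinate of a uniform point on the unit sphere of $R^3$ is uniform on $[-1,1]$. Thus, a variable which is uniform on $[-\chi,\chi]$, given $\chi$, is standard normal. Substituting it for $d'\xi$ and differentiating along $d$, we obtain

$$d'\nabla F(v)=E\,q_{s\chi}(v+s\xi^\perp).\tag{7}$$

Fix $t\le\delta/3$, and let $B_t=\{z:q_t(z)>\sigma+\eta/t\}$. Once the covering sets containing $z+td$ and $z-td$ are specified, $z$ ranges over a convex set on which $q_t$ is affine. So $B_t$ is a union of at most $M^2$ convex sets. By (5), each of them misses the ball of radius $\delta/3$ about $v$, and therefore lies in a half-space at distance $\delta/3$ from $v$. Consequently,

$$\Pr\{v+s\xi^\perp\in B_t\}\le M^2\exp(-\delta^2/18s^2).$$

Since $E\exp(\chi^2/4)=2^{3/2}$, we also have $\Pr\{s\chi>\delta/3\}\le3\exp(-\delta^2/36s^2)$.

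In (7), use (6) on these two exceptional events, and $q_t\le\sigma+\eta/t$ elsewhere. As $E(1/\chi)=\sqrt{2/\pi}<1$,

$$d'\nabla F(v)-\sigma\le\eta/s+3\eta/\delta+2K(M^2+3)\exp(-\delta^2/36s^2),$$

which implies (4). □

The next two results concern a single kink,

$$P(v)=\max_{j\le m}(c_j+a_j'v),\qquad\|a_j\|\le1.$$

For a covariance matrix $C$, write $P_C(v)=EP(v+C^{1/2}\xi)$.

**Lemma 3.1.** Let $C$ be positive definite, with $a_j'Ca_j\le\sigma^2$ for all $j$. Then $\nabla^2P_C(v)$ is a nonnegative combination of the matrices $(a_j-a_l)(a_j-a_l)'$, and

$$\operatorname{tr}(C\nabla^2P_C(v))\le\sigma W.$$

**Proof.** Across a facet separating pieces $j$ and $l$, the gradient of $P$ jumps by $a_j-a_l$, which is normal to the facet. So the distributional Hessian of $P$ is a sum of the stated matrices times nonnegative measures. Convolution gives the first assertion. With $X=C^{1/2}\xi$, Gaussian integration by parts gives

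$$\operatorname{tr}(C\nabla^2P_C(v))=E\,X'\nabla P(v+X)\le E\max_ja_j'X\le\sigma W.\qquad\square$$

**Theorem 3.2.** Let $0<\theta\le1/2$. Let $Z$ be an $n\times r$ matrix such that

$$\big|\,\|Z'a\|^2-\|a\|^2\big|\le\theta\|a\|^2\tag{8}$$

for every $a$ of the form $a_j$ or $a_j-a_l$. Let $\zeta$ be standard Gaussian in $R^r$, and let $J$ be the least index maximizing $c_j+a_j'v+s\,a_j'Z\zeta$. Then, for all $v$ and all $c_1,\dots,c_m$,

$$\|E\,a_J-\nabla P_{s^2I}(v)\|\le4\theta W.$$

**Proof.** For $0\le t\le1$, put

$$C_t=s^2[(1-t)I+tZZ'],\qquad\bar C_t=C_t-\tfrac12s^2(1-t)I.$$

Let $t<1$. By (8), $a_j'\bar C_ta_j\le3s^2/2$, and $a'\bar C_ta\ge s^2\|a\|^2/2$ for $a=a_j-a_l$. The two assertions of Lemma 3.1 give $\operatorname{tr}\nabla^2P_{\bar C_t}\le\sqrt6\,W/s$. Using (8) again,

$$\big|\operatorname{tr}[(ZZ'-I)\nabla^2P_{\bar C_t}]\big|\le\sqrt6\,\theta W/s.$$

The heat equation reads

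$$\partial_tP_{C_t}=\tfrac12s^2\operatorname{tr}[(ZZ'-I)\nabla^2P_{C_t}].$$

Its right side is thus the Gaussian average, at width $s\sqrt{(1-t)/2}$, of a function bounded by $\sqrt6\,\theta Ws/2$. Hence

$$\|\partial_t\nabla P_{C_t}\|\le\sqrt3\,\theta W/\sqrt{1-t}.$$

The integral of this bound over $[0,1]$ is less than $4\theta W$. In particular, both $P_{C_t}$ and $\nabla P_{C_t}$ converge uniformly as $t\to1$. So $P_{C_1}$ is differentiable, and its gradient is within $4\theta W$ of $\nabla P_{C_0}$. Finally, $Ea_J$ is a subgradient of the convex function $P_{C_1}$ at $v$, so it equals that gradient. □

**Lemma 3.2.** Let $\ell$ be given by (1), let $T\ge3$ be an integer, and put $\rho=s/(4\sqrt{\log T})$. For any orthonormal $d_1,\dots,d_T$, there are $\lambda_t>0$ such that

$$\sum_{t=1}^T\lambda_t\le5KW/s,\qquad d_t'\nabla^2F(v)d_t\le\lambda_t\quad\text{for all }\|v\|\le\rho.$$

**Proof.** Let $P^+$ be the sum of the terms in (1) with $w_i>0$. It is convex and $K$-Lipschitz. Let $H(v)$ be the Hessian of its Gaussian average at width $s$. Then $\nabla^2F\preceq H$, and Lemma 3.1 gives $\operatorname{tr}H(0)\le KW/s$.

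Put $s_1=s/\sqrt2$, and fix a unit vector $d$. Averaging twice at width $s_1$, we can write

$$d'H(v)d=E\,\psi(v+s_1\xi),\qquad0\le\psi\le K/s_1.$$

Let $0<\|v\|\le\rho$ and $\mu=\|v\|/s_1$, so that $\mu\le1$. The density of $v+s_1\xi$ relative to that of $s_1\xi$, evaluated at $v+s_1\xi$, is $\exp(\mu X+\mu^2/2)$, with $X$ standard normal. It exceeds 3 with probability at most

$$\Pr\{X>1/(2\mu)\}\le\exp(-1/(8\mu^2))\le1/T.$$

Therefore,

$$d'H(v)d\le3\,d'H(0)d+\sqrt2K/(sT).$$

Let $\lambda_t$ be the right side for $d=d_t$, and sum, using $W>1$. □

## 4. Algorithm, Convergence Results

**4.1. Algorithm.** For $0<\epsilon\le K$, set

$$\alpha=\epsilon/25,\qquad\Lambda=6\sqrt{2k\log m+\log(8K/\alpha)},\qquad s=\delta/\Lambda,$$

$$T=\lceil(KW/\alpha)^{1/3}\rceil,\qquad\rho=\frac{s}{4\sqrt{\log T}},\qquad\nu=\Big\lceil\frac{K\rho}{\alpha s}\Big\rceil,\qquad R_0=\frac{\alpha}{\Lambda K\kappa_f},$$

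with $R_0=\infty$ if $\kappa_f=0$. Note that $T\ge3$ and $\Lambda\ge\max\{15,6W\}$.

A *sketch* at $b$ is made by drawing an $n\times r$ matrix $Z$ with independent $N(0,1/r)$ entries and storing the vectors $Z'a_{ij}$. This takes $r$ forward products.

An *estimate* at $v$ is made by drawing $r_1$ fresh copies of $\zeta$. Let $y_{ij}$ be the frequency with which $j$ is the least maximizer of $f_{ij}(x)+a_{ij}'v+s\,a_{ij}'Z\zeta$. These multipliers define

$$G=u+\sum_{i,j}w_iy_{ij}a_{ij}.$$

The integers $r$ and $r_1$ are fixed in the proof of Theorem 4.1.

Suppose that $v$ lies in a subspace $V$, and that the forward products of an orthonormal basis of $V$ are stored. Then the $y_{ij}$ and the projection of $G$ on $V$ are available *without any sweep*. The whole vector $G$ costs one reverse product.

A *move* along a unit vector $d\in V$ replaces $v$ by $v+(\rho/\nu)d$.

**Algorithm (AG).**

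*Step 0.* Set $x=b=x^0$, and make a sketch at $b$.

*Step 1.* If $\|x-b\|>R_0$, set $b=x$ and make a new sketch. Evaluate $f_{ij}(x)$, $u$, $w$. Set $v=0$, $V=\{0\}$, $t=1$.

*Step 2.* Make an estimate at $v$. If its projection on $V$ has norm greater than $4\alpha$, move in the direction opposite to this projection, and repeat Step 2.

*Step 3.* Compute the last estimate in full, and call it $G_t$. Let $G_t^\perp$ be its component orthogonal to $V$. If $G_t^\perp=0$, or if

$$\sum_{l\le t}\|G_l^\perp\|^{-2}\ge(16\alpha)^{-2},\tag{9}$$

stop and return $x$. Otherwise, add $d_t=-G_t^\perp/\|G_t^\perp\|$ to the basis of $V$, and store its forward product.

*Step 4.* Make an estimate $G$ at $v$. If $d_t'G\le-4\alpha$, move along $d_t$, and repeat Step 4. Otherwise, go to Step 5 if $t=T$; if $t<T$, increase $t$ by one and go to Step 2.

*Step 5.* Replace $x$ by $x+v$, and go to Step 1.

In addition, the algorithm goes to Step 5 as soon as $\nu$ moves have been made since Step 1. A passage through Steps 1–5 is called a *cycle*. A cycle keeps $\|v\|\le\rho$ and makes at most $\nu+2T$ estimates. Apart from the sketch, it uses at most $2T+1$ sweeps.

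**4.2. Convergence Results.** Call an estimate *accurate* if $\|G-\nabla F(v)\|\le\alpha$. We impose the condition

$$\kappa\delta\le\alpha/\Lambda.\tag{10}$$

A larger $\delta$ can be reduced to satisfy (10), since stationarity for a smaller radius is a stronger property.

**Lemma 4.1.** Assume (A1), (A2), and (10). If all the estimates of a cycle are accurate, then either the cycle returns a $(\delta,\epsilon)$-stationary point, or it reaches Step 5 with

$$F(v)\le F(0)-2\alpha\rho.\tag{11}$$

**Proof.** By (3) and (10),

$$|\varphi(x+v)-\ell(v)|\le3\alpha\|v\|/(2\Lambda),\qquad\text{for }\|v\|\le\delta.\tag{12}$$

Apply Theorem 3.1 with $\eta=3\alpha s/2$ and $M=m^k$. By the choice of $\Lambda$, the right side of (4) is $4\alpha$. So every $G_l$ is within $5\alpha$ of $\partial_\delta\varphi(x)$. Because Step 2 has ended, every $G_l^\perp$ is within $9\alpha$ of this set.

Suppose that the algorithm stops. If $G_t^\perp=0$, then $x$ is $(\delta,\epsilon)$-stationary. Otherwise, take the convex combination of the mutually orthogonal vectors $G_l^\perp$ with weights proportional to $\|G_l^\perp\|^{-2}$. By (9), its norm is

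$$\Big(\sum_l\|G_l^\perp\|^{-2}\Big)^{-1/2}\le16\alpha.$$

Thus $\operatorname{dist}(0,\partial_\delta\varphi(x))\le25\alpha=\epsilon$.

Suppose now that Step 5 is reached. At the start of any move, the slope of $F$ is at most $-3\alpha$. The move has length at most $\alpha s/K$, so the slope remains at most $-2\alpha$ throughout. All moves therefore decrease $F$, and $\nu$ moves give (11).

In the remaining case, Step 4 has been completed for $t=1,\dots,T$. Write $\Gamma_t=\|G_t^\perp\|$. Since (9) failed, $\Gamma_t>16\alpha$. Let $\sigma$ be the slope of $F$ along the segment traversed in Step 4. It starts at or below $-(\Gamma_t-\alpha)$, stays negative, and ends above $-5\alpha$.

By Lemma 3.2, the derivative of $\sigma$ along the segment is at most $\lambda_t$. So the derivative of $\sigma^2/2$ is at least $\lambda_t\sigma$. On integrating, we find that $F$ decreases by at least

$$[(\Gamma_t-\alpha)^2-25\alpha^2]/(2\lambda_t)\ge\Gamma_t^2/(3\lambda_t).$$

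Hölder's inequality gives

$$T^3\le\Big(\sum\Gamma_t^2/\lambda_t\Big)\Big(\sum\Gamma_t^{-2}\Big)\Big(\sum\lambda_t\Big).$$

Hence the total decrease is at least

$$\tfrac13\,T^3(16\alpha)^2\,s/(5KW)\ge17\alpha s\ge2\alpha\rho.\qquad\square$$

**Theorem 4.1.** Assume (A1)–(A3), $0<\epsilon\le K$, and (10). Let $0<p<1$ and $D=\Delta+K\delta$. With probability at least $1-p$, Algorithm (AG) returns a $(\delta,\epsilon)$-stationary point of $\varphi$ after

$$\tilde O\left(\frac{\sqrt k\,K^{1/3}D}{\delta\,\epsilon^{4/3}}+\frac{K^2}{\epsilon^2}+\frac{\sqrt k\,K^3\kappa_fD}{\epsilon^4}\right)\tag{13}$$

sweeps. The number of other arithmetic operations and Gaussian draws is at most (13) times $n+km$ times a polynomial in $K/\epsilon$ and the logarithms.

**Proof.** Suppose first that all estimates are accurate. Let $\Psi(x,b)$ be the value $F(0)$ for the model at $x$ with base point $b$. Thus,

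$$\Psi(x,b)=\varphi(x)+\sum_iw_i(x)\,\omega_i(f_i(x),b),$$

where

$$\omega_i(c,b)=E\max_j\,[c_j+s\nabla f_{ij}(b)'\xi]-\max_jc_j.$$

We have $0\le\omega_i\le sW$. Also, $\omega_i$ is 2-Lipschitz in $c$ for the maximum norm, and $sW\kappa_f$-Lipschitz in $b$. Since $2sW\le\delta$, the total decrease of $\Psi$ is at most $D$.

Now $F(v)$ equals $\ell(v)+\sum_iw_i(x)\omega_i$, with $\omega_i$ evaluated at the linearized values $f_{ij}(x)+a_{ij}'v$. By (12), (2), (A2), and (10),

$$|\Psi(x+v,b)-F(v)|\le\Big(\frac{3\alpha}{2\Lambda}+\frac{3\alpha}{\Lambda}+\kappa_gsW\Big)\|v\|\le\frac{11\alpha\rho}{2\Lambda}\le\frac{\alpha\rho}2.$$

By Lemma 4.1, each completed cycle lowers $\Psi$ by at least $3\alpha\rho/2$.

A change of base point raises $\Psi$ by at most

$$KsW\kappa_f\|x-b\|\le(\alpha/\Lambda)\|x-b\|.$$

This is at most $\alpha\rho/\Lambda$ for each cycle since the previous change. The net decrease is therefore at least $\alpha\rho$ per cycle.

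It follows that there are at most $N=1+D/(\alpha\rho)$ cycles. The path of $x$ has length at most $D/\alpha$, so there are at most $1+D/(\alpha R_0)$ sketches. The number of sweeps is at most

$$(2T+1)N+r\,(1+\Lambda K\kappa_fD/\alpha^2).\tag{14}$$

It remains to secure accuracy during the first $N$ cycles. Put $\theta=\alpha/(8KW)$. By the chi-square tail bound, a fixed vector violates (8) with probability at most $2\exp(-r\theta^2/8)$. Each sketch concerns at most $km^2$ vectors, which are fixed before $Z$ is drawn. With

$$r=\lceil8\theta^{-2}\log(4km^2N/p)\rceil,$$

all these sketches satisfy (8), except with probability $p/2$.

Theorem 3.2 then shows that every estimate has bias at most $4K\theta W=\alpha/2$. That theorem holds for all offsets and all $v$, so the dependence of the iterates on $Z$ is harmless.

Given the past, $G-u$ is the mean of $r_1$ independent vectors of norm at most $K$. Its expected distance from its mean is at most $K/\sqrt{r_1}$. By the bounded-differences inequality, a choice

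$$r_1=O\big((K/\alpha)^2\log[2N(\nu+2T)/p]\big)$$

makes all the sampling errors at most $\alpha/2$, except with probability $p/2$.

Substitution in (14) gives (13). An estimate takes $O(km(rr_1+T))$ operations. Each column of a sketch, and each execution of Steps 1, 3, and 5, takes $O(nT+km)$. This proves the last assertion. □

## 5. A Lower Bound for Direct Methods

A *direct method* is a possibly randomized algorithm that, at each query point, learns the germ of $\varphi$, that is, its behavior in arbitrarily small neighborhoods. This includes the value and the whole subdifferential. Queries may be placed anywhere, computation is free, and the output counts as a query. The auxiliary symbols in the next proof are local to it.

**Theorem 5.1.** There is an absolute constant $c>0$ with the following property. Let $K,\kappa,\Delta,\delta,\epsilon>0$ satisfy

$$\epsilon\le cK,\qquad\kappa\delta\le\epsilon,\qquad K\epsilon\le c\kappa\Delta.$$

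For every direct method, there is a Problem (NPU) on which, with probability at least $0.9$, none of the first $c\kappa K\Delta/\epsilon^3$ queries is $(\delta,\epsilon)$-stationary. This problem has $k=1$, affine functions $f_{1j}$, and $m\le\kappa K\Delta/\epsilon^3$. It satisfies (A1)–(A3) with $\kappa_f=0$ and $\kappa_g=\kappa$.

**Proof.** The letter $C$ denotes absolute constants.

*(a) Construction.* Let $S\ge4$ and $a=S^{-1/2}$, and let $N$ be a positive integer. Define $e(t)=1$ for $t\le0.01$, $e(t)=0$ for $t\ge0.02$, and $e(t)=\cos^2(50\pi(t-0.01))$ in between. Its derivative $\dot e$ is Lipschitz and nonpositive, and $\dot e^2\ge e^2$ wherever $e\le1/2$. Let $\psi$ vanish on $[-0.01,\infty)$, with $\dot\psi(t)=-\min\{1,(-t-0.01)_+\}$.

For $y,\tau\in R^N$, put

$$e_i=e(y_i),\qquad D_i=S^{-1}\sum_{j\le i}e_j^2,\qquad\Phi_i(y)=e_i\exp(-D_i),$$

$$U(y,\tau)=\frac3S\sum_ie_i+a\sum_i\psi(y_i)+a\sqrt{1+\|\tau-\Phi(y)\|^2}.$$

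Comparison with the integral of $\exp(-t)$, and direct differentiation, give

$$\|\Phi\|^2\le\sum_ie_i^2\exp(-D_i)\le S,\qquad\partial\Phi_i/\partial y_j\le2|\dot e(y_j)|/S.\tag{15}$$

Regard $\Phi$ for the moment as a function of $(e_1,\dots,e_N)$, and differentiate along a unit vector $d$. The first two derivatives of $D_i$ are bounded by $2\sqrt{D_i/S}$ and $2/S$. So the first two derivatives of $\Phi_i$ are bounded by $C[|d_i|+a\,e_i\exp(-D_i/2)]$. By (15), these bounds have Euclidean norm at most $C$. Hence $\Phi(y)$ and its Jacobian are $C$-Lipschitz. It follows that $\nabla U$ is $Ca$-Lipschitz and bounded by $C\sqrt N$.

Let $Q=[q_1,\dots,q_N]$ be an $n\times N$ matrix with orthonormal columns, and let $\beta_i\in[0,0.01]$. For large $B$, let $\Pi$ be a smooth radial map of $R^n$ that equals the identity for $\|x\|\le B$ and satisfies $\|\Pi\|\le2B$. Its first and second derivatives can be bounded by $1$ and $C/B$. Define

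$$\varphi_0(x,\tau)=\max\Big\{0,\max_i(\tau_i-q_i'x+\beta_i)\Big\}+U(Q'\Pi(x),\tau)+\frac a2(\|x\|-B/2)_+^2.$$

For $B$ large in terms of $N$ and $S$, the smooth part has a $Ca$-Lipschitz gradient. Also, $\varphi_0\ge0$ and $\varphi_0(0,0)\le3N/S+2$.

*(b) Stationary points.* We claim that, for a small absolute constant $c_0$ and large $B$, every $(c_0,c_0a)$-stationary point satisfies

$$q_i'\Pi(x)>0.01,\qquad\text{for all }i.\tag{16}$$

At such a point, there are convex weights on the pieces of the kink that are active somewhere within distance $c_0$, with the following property. If $\lambda\in R^N$ lists the weights of the nonzero pieces, then $(-Q\lambda,\lambda)$ plus the gradient of the smooth part at $(x,\tau)$ has norm at most $Cc_0a$.

The last term of $\varphi_0$ has gradient $\mu x$, with $\mu\ge0$. The other terms have gradients bounded by $C\sqrt N$, so

$$\mu\|x\|=a(\|x\|-B/2)_+\le C\sqrt N.$$

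For large $B$, this forces $\|x\|<B$ and $\mu\sqrt N\le c_0a$. Put $y=Q'x$ and $z=(\tau-\Phi)/\sqrt{1+\|\tau-\Phi\|^2}$. With $\nabla\Phi$ denoting the transposed Jacobian, we obtain

$$\lambda+az=r,\qquad-\lambda+(3/S)\dot e+a\dot\psi-a\nabla\Phi\,z+\mu y=\bar r,\tag{17}$$

where $\|r\|,\|\bar r\|\le Cc_0a$.

Substitute $az=r-\lambda$ in the second equation, and use (15) and $\sum\lambda_i\le1$. If $y_j\le2$, this gives

$$\lambda_j+|\dot e(y_j)|/S+a|\dot\psi(y_j)|\le|\bar r_j|+|(\nabla\Phi\,r)_j|+2\mu.$$

If $y_j>2$, the left side is just $\lambda_j$. In that case, $\lambda_j>0$ implies that piece $j$ is nonnegative somewhere nearby. Then $\tau_j\ge1\ge\Phi_j$, so $z_j\ge0$, and (17) gives $\lambda_j\le|r_j|$.

Thus $\|\lambda\|$, $\|\dot e\|/S$, $a\|\dot\psi\|$, and $a\|z\|$ are all at most $\iota a$, where $\iota=Cc_0$. Choose $c_0$ so that $c_0\le\iota\le0.001$. Then

$$\|\tau-\Phi\|\le0.002,\qquad y_j\ge-0.011\ \text{ for all }j,\qquad\sum_{e_j\le1/2}e_j^2\le\iota^2S.$$

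Suppose that (16) fails. Then there is a first index $i$ with $e_i>1/2$. For this index,

$$D_i\le\iota^2+1/S<1/2,\qquad\Phi_i>0.3,\qquad y_i<0.02.$$

So piece $i$ exceeds $0.278$ at $(x,\tau)$. The pieces are $\sqrt2$-Lipschitz. Hence every piece that is active within distance $c_0$ exceeds $0.27$ at $(x,\tau)$.

It follows that $\sum\lambda_j=1$, and that $\Phi_j>0.2$ whenever $\lambda_j>0$. By (15), there are at most $25S$ such indices. Therefore $\|\lambda\|\ge a/5$, which contradicts $\|\lambda\|\le\iota a$. This proves (16).

*(c) Information.* Draw $Q$ uniformly, and draw the $\beta_i$ independently and uniformly. Fix the random choices of the method. For an index set $I$, let $\varphi_0^I$ be obtained from $\varphi_0$ by deleting the pieces $j\notin I$ and replacing the corresponding $q_j$ by zero inside $U$.

For each permutation $(i_1,\dots,i_N)$, consider the fictitious run in which query $t$ is answered by $\varphi_0^{I_t}$, where $I_t=\{i_1,\dots,i_t\}$. In this run, the query $(x^t,\tau^t)$ depends only on the pairs $(q_i,\beta_i)$ with $i\in I_{t-1}$. Given these, each remaining $q_j$ is uniform on the unit sphere of their orthogonal complement. So

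$$\Pr\{|q_j'\Pi(x^t)|\ge0.01\}\le CB^2/(n-N).$$

Take $n$ large. With probability at least $0.9$, we then have $|q_j'\Pi(x^t)|<0.01$ for all permutations, all $t\le N$, and all $j\notin I_{t-1}$. Almost surely, the pieces $j\notin I_{t-1}$ also have distinct values at each such query.

On this event, choose $i_t$ successively as the index of the largest piece outside $I_{t-1}$ at query $t$. The function $U$ is constant in $y_j$ for $|y_j|<0.01$. Hence $\varphi_0$ and $\varphi_0^{I_t}$ agree near that query. By induction, the true run is this fictitious run. Each of its first $N$ queries violates (16). Averaging over the random choices of the method yields one pair $(Q,\beta)$ for which the method fails with probability at least $0.9$.

*(d) Scaling.* Apply the preceding argument to $\varphi(X)=(KL/\sqrt2)\,\varphi_0(X/L)$, started at the origin, with

$$S=c_0^2K^2/(2\epsilon^2),\qquad L=C\epsilon/(c_0\kappa),\qquad N=\lfloor S\Delta/(6KL)\rfloor.$$

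The kink is $K$ times a maximum of $N+1$ affine functions with gradients of norm at most one. For $C$ large, the smooth part has a $\kappa$-Lipschitz gradient, and $\delta\le c_0L$. So $(\delta,\epsilon)$-stationarity of $\varphi$ implies $(c_0,c_0a)$-stationarity of $\varphi_0$. For $c$ small, we have $S\ge4$ and $4KL\le\Delta$, so (A3) holds. Finally,

$$c\kappa K\Delta/\epsilon^3\le N\le\kappa K\Delta/\epsilon^3-1.\qquad\square$$

**Corollary 5.1.** For small $\epsilon$, consider the Problems (NPU) with one kink of at most $\epsilon^{-3}$ affine functions, satisfying (A1)–(A3) with $K=\kappa_g=\Delta=1$. Algorithm (AG) finds an $(\epsilon,\epsilon)$-stationary point, with probability at least $0.9$, in $\tilde O(\epsilon^{-7/3})$ sweeps. Every direct method with this guarantee needs $\Omega(\epsilon^{-3})$ queries in the worst case.

**Proof.** Apply Theorem 4.1 with $\kappa_f=0$ and $\delta=\epsilon/(25\Lambda)$, and Theorem 5.1 with $\delta=\epsilon$. □

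## 6. Results for Problem (NP)

Write $H(x)=h[x,\gamma[f_1(x)],\dots,\gamma[f_k(x)]]$. Assume that, for every unit vector $\lambda$, the function $\lambda'h$ satisfies (A2) and $\|\nabla_x\lambda'h\|\le K$. Choose a multiplier bound $\Gamma>0$. Let $\bar K=(1+\Gamma)K$, and let $\bar\Lambda$ be the value of $\Lambda$ corresponding to $\bar K$.

**Corollary 6.1.** Assume in addition (A1)–(A3), $0<\epsilon\le K$, and $(1+\Gamma)\kappa\delta\le\epsilon/(50\bar\Lambda)$. Put $\eta=200\,\Gamma K^2\bar\Lambda\delta/\epsilon$. With probability at least $1-p$, Algorithm (AG), applied to a penalized cost, yields $x$ and $\lambda$ such that:

(i) $x$ is $(\delta,2\epsilon)$-stationary for the Lagrangian $\varphi+\lambda'H$, and $\|\lambda\|\le\Gamma$;

(ii) either $\|H(x)\|\le\eta$, or $\|\lambda\|\ge\Gamma/\sqrt2$.

The number of sweeps is (13), with $K$ replaced by $\bar K$ and $\Delta$ by $\Delta+\Gamma\|H(x^0)\|$.

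**Proof.** Use the outer function $g+\Gamma\sqrt{\|h\|^2+\eta^2}$, and call the resulting cost $\bar\varphi$. In the norm on the right side of (A2), $h$ is $2K$-Lipschitz. So the multiplier

$$\lambda=\Gamma h/\sqrt{\|h\|^2+\eta^2}$$

is $(2K\Gamma/\eta)$-Lipschitz. The new outer function therefore satisfies (A2) with constants $\bar K$ and $(1+\Gamma)\kappa_g+4K^2\Gamma/\eta$. Condition (10) holds by the choice of $\eta$.

Let $x$ be the point given by Theorem 4.1, and let $\lambda$ be the multiplier at $x$. Within distance $\delta$ of $x$, the function $\bar\varphi-\varphi-\lambda'H$ is Lipschitz with constant $4K^2\Gamma\delta/\eta\le\epsilon$. This gives (i). The formula for $\lambda$ gives (ii). □

An alternative such as (ii) is necessary, since the constraints have not been assumed feasible.

## 7. Conclusions

Under (A1)–(A3), kinks of either sign and of any length can be smoothed without creating false stationary points, in the approximate sense of Theorem 3.1, and without a loss that depends on the dimension. For fixed $k$ and up to logarithmic factors, the leading term of the complexity as $\delta\to0$ drops from $\delta^{-1}\epsilon^{-3}$ to $\delta^{-1}\epsilon^{-4/3}$. Corollary 5.1 shows that the indirect approach is polynomially better than every direct one, already for a single kink with affine arguments.

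These bounds count sweeps. The auxiliary sampling is polynomial in $1/\epsilon$, so running time is saved only when sweeps are expensive. For nonlinear $f_{ij}$, the last term of (13) confines the improvement to $\delta$ small relative to $\epsilon$. We do not know whether the exponent $4/3$ is optimal, or whether the factor $\sqrt k$ is necessary.
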